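\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title[Trajectory estimation for descriptor systems]{Online trajectory estimation for noncausal descriptor systems within a logarithm of the index of causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhuk's recursive observer for a linear noncausal time-varying descriptor system returns, at each moment, one vector that is minimax in all directions. This paper asks how much of that property survives when the squared errors are summed over time. The answer is governed by the largest value $I$ of the \emph{index of causality}. Zhuk's observer loses a factor of at most $2I$, and this constant is sharp. We construct a linear observer that loses at most $22+8\ln I$ in all directions at once, on every horizon. No observer, linear or not, can improve the logarithmic order. For an estimated output of dimension $d$ with $I\le d\le2^{\sqrt I}$, the optimal factor has order $\sqrt{\ln I\,\ln d}$.
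\end{abstract}

\maketitle

\section{Introduction}

Descriptor equations are used when a model contains algebraic constraints or inputs about which nothing is known \cite{lewis}. Their solutions need not be unique, so the measurements may bound the state in some directions only. Zhuk \cite{z1,z2} derived a recursive minimax observer for such equations with arbitrary rectangular time-varying matrices. He called the number of independent directions with a finite error the index of causality. His estimation problem is posed for each direction $\ell$ separately, yet one vector $\hat x_k$ solves all these problems.

The situation changes if the errors are accumulated along the trajectory. This is the $H_\infty$ criterion, and its optimal filter depends on the functional being estimated \cite{nk}. The regret-optimal filters of \cite{gh,sh} are also designed for a prescribed output. Hassibi and Kailath \cite{hk} proved that Kalman's filter amplifies the disturbance energy at most four times in the filtered error of the measured signal $H_kx_k$. For time-invariant systems $H_2$ and $H_\infty$ designs were compared in \cite{zhou}, and the bound by twice the sum of the Hankel singular values \cite{glover} gives a factor linear in the order of the system. Two general arguments apply to a single observer for all directions. Bisection of the time interval, as in the triangular truncation bound \cite{kp}, loses $O(\ln N)$ on the horizon $N$. The projection theorem for subspaces of finite codimension \cite{gg} loses $O(\sqrt n)$ for $n$ states. For scalar time-invariant systems the problem is related to projections onto ideals of the disc algebra \cite{cps,alspach}, and we claim no priority in that case.

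In this paper we find the order of the unavoidable loss for the whole class of models in \cite{z1}. It is the logarithm of the index of causality, independently of the horizon, the state dimension and the coefficients. The construction splits the error operator of Zhuk's observer into blocks along a binary tree. The tree is balanced by the row and column spaces of the blocks already chosen, so the blocks on each branch are almost orthogonal in the sense of Cotlar \cite{cotlar}. We then apply Arveson's distance formula \cite{arv} twice, to the row spaces and to the column spaces. Neither application depends on $\ell$. The resulting observer consists of Zhuk's recursion and one auxiliary linear recursion.

\section{Minimax trajectory estimation problem}

Let $x_k\in\mathbb R^n$ and the measurements $y_k$ satisfy
\begin{equation}\label{eq:sys}
F_{k+1}x_{k+1}-C_kx_k=f_k,\qquad F_0x_0=q,\qquad y_k=H_kx_k+g_k,
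\end{equation}
with arbitrary $m\times n$-matrices $F_k,C_k$ and $p\times n$-matrices $H_k$. Fix symmetric positive definite weights $S,S_k,R_k$. A \emph{$\tau$-process} is a solution of \eqref{eq:sys} on the moments $0,\dots,\tau$ such that\footnote{A prime denotes transposition, $E$ the identity and $A^+$ the pseudoinverse. We write $(A_j)_j$ for the operators $A_j$ stacked in a column.}
\begin{equation}\label{eq:G}
(Sq,q)+\sum_{k<\tau}(S_kf_k,f_k)+\sum_{k\le\tau}(R_kg_k,g_k)\le1 .
\end{equation}
The minimax observer of \cite{z1} is $\hat x_k=Q_k^+r_k$, where $W_k=Q_k+C_k'S_kC_k$ and
\begin{equation}\label{eq:Q}
\begin{split}
&Q_{k+1}=H_{k+1}'R_{k+1}H_{k+1}+F_{k+1}'(S_k-S_kC_kW_k^+C_k'S_k)F_{k+1},\\
&r_{k+1}=F_{k+1}'S_kC_kW_k^+r_k+H_{k+1}'R_{k+1}y_{k+1},\\
&Q_0=F_0'SF_0+H_0'R_0H_0,\qquad r_0=H_0'R_0y_0 .
\end{split}
\end{equation}
The index of causality is $I_k=\rank Q_k$. We fix a horizon $N$ and put $I=\max_{k\le N}I_k$. The signal to be estimated is $z_k=L_kx_k\in\mathbb R^d$, with given matrices $L_k$. State estimation is the case $L_k=E$.

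\begin{defn}
An \emph{online observer} is any sequence of maps $\tilde z_k=\tilde z_k(y_0,\dots,y_k)$ into $\mathbb R^d$. Let $\ell$ be a vector of $\mathbb R^d$ or, more generally, a matrix with $d$ rows. The \emph{trajectory error} in the direction $\ell$ is
\[
\sigma(\ell,\tilde z)=\max_{\tau\le N}\ \sup_{\tau\text{-processes}}
\Bigl(\sum_{k\le\tau}\|\ell'(z_k-\tilde z_k)\|^2\Bigr)^{1/2}.
\]
The \emph{minimax trajectory error} is $\gamma(\ell)=\inf_{\tilde z}\sigma(\ell,\tilde z)$. The \emph{loss factor} $\varkappa(\tilde z)$ is the least constant such that $\sigma(\ell,\tilde z)\le\varkappa(\tilde z)\gamma(\ell)$ whenever $\gamma(\ell)<\infty$.
\end{defn}

Thus one observer competes with observers designed for each $\ell$ separately. The maximum over $\tau$ is taken because a $\tau$-process of a descriptor system may have no continuation satisfying \eqref{eq:G}. We shall see that $\gamma(\ell)$ is finite exactly when the columns of $\ell$ belong to
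\[
\mathscr L=\{\ell\in\mathbb R^d:\ L_k'\ell\in\ran Q_k\ \text{for all }k\le N\}.
\]
Put $d_0=\dim\mathscr L\le d$. We exclude the trivial cases $I=0$ and $d_0=0$. Our main result is the following.

\begin{thm}[observer for all directions]\label{t:main}
There is a linear online observer $\tilde z_k=L_k\hat x_k+v_k$ with
\[
\varkappa(\tilde z)\le\bigl(22+5\ln I\bigr)^{1/2}\bigl(22+5\ln(Id_0)\bigr)^{1/2}.
\]
The correction $v_k$ is the output of a linear recursion driven by $(\hat x_{k-1},y_k)$. Its dimension is at most $3Id_0^2\Lambda$, where $\Lambda=\log_{3/2}(12N+6)$.
\end{thm}

\begin{thm}[lower bound]\label{t:low}
For all integers $M\ge4$ and $h\ge1$ there is a model with $I=n=h(M+1)$ and $d=nM^h$ in which every online observer, linear or not, satisfies
\[
\varkappa(\tilde z)\ge\tfrac18\sqrt h\,\ln(M+1).
\]
This holds even if only vector directions $\ell$ are tested.
\end{thm}

\begin{cor}[state estimation]\label{c:state}
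For $L_k=E$ every model admits a linear online observer with $\varkappa\le22+8\ln I$. For every $I\ge25$ there is a model with $L_k=E$ and index at most $I$ in which all online observers have $\varkappa\ge\frac18\ln\lfloor\sqrt I\rfloor$.
\end{cor}

\begin{cor}[outputs of large dimension]\label{c:out}
Let $\varkappa^*(I,d)$ be the supremum of $\inf_{\tilde z}\varkappa(\tilde z)$ over all horizons and all models with index at most $I$ and at most $d$ outputs. If $64\le I\le d\le2^{\sqrt I}$, then
\[
\tfrac1{34}\sqrt{\ln I\,\ln d}\le\varkappa^*(I,d)\le13\sqrt{\ln I\,\ln d}.
\]
\end{cor}

The next theorem shows what is lost without the correction.

\begin{thm}[the minimax observer]\label{t:zhuk}
The observer $L_k\hat x_k$ has loss factor at most $2I$. For each $I$ this constant is the best possible, even for time-invariant models with $F_k=L_k=E$.
\end{thm}

For $F_k=E$ we have $I=n$, the observer $\hat x_k$ is Kalman's filter, and $\gamma(\ell)$ is the optimal $H_\infty$ level for the signal $\ell'z_k$. Hence the results above contain the following case.

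\begin{cor}[Kalman's filter]
For a time-varying state space model with $n$ states, one linear filter is within the factor $22+8\ln n$ of the optimal $H_\infty$ level for all signals $\ell'x_k$ with a constant matrix $\ell$. For Kalman's filter the best such factor is $2n$.
\end{cor}

\begin{rem}
The observer of Theorem~\ref{t:main} processes the measurements online, but its gains are computed beforehand from the coefficients on $[0,N]$. In general it is not minimax at each single moment. The numerical constants in Theorems~\ref{t:main} and~\ref{t:low} have not been optimised.
\end{rem}

\section{Examples}

In both examples $F_k=E$, so $I=n$, and $\theta$ is a large weight.

\subsection*{Example 1}
This model gives Theorem~\ref{t:low}. Let $N=M^h-1$. The state consists of $h$ shift registers, numbered $i=0,\dots,h-1$, each with cells $s=0,\dots,M$. If $M^i$ divides $k+1$, then in the step from $k$ to $k+1$ the entries of register $i$ move down by one cell, and cell $M$ receives a component of $f_k$. Otherwise the register keeps its entries. The components of $f_k$ that supply new entries have weight $1$, all its other components have weight $\theta$, and $S=E$. Cell $0$ of every register is measured, with $R_k=\theta E$. The output $z_k\in(\mathbb R^n)^{N+1}$ contains $x_k$ in slot $k$ and zeros in the other slots.

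Suppose that the disturbances of weight $\theta$ vanish. Then cell $s$ of register $i$ at the moment $k$ contains
\begin{equation}\label{eq:reg}
\zeta_{i,\lfloor k/M^i\rfloor+s},
\end{equation}
where $\zeta_{ij}$, $0\le j<M^{h-i}+M$, are the initial and the new entries. Condition \eqref{eq:G} for $\tau=N$ reads $\sum\zeta_{ij}^2\le1$. The entry $\zeta_{ij}$ is first measured at the moment $jM^i$.

\subsection*{Example 2}
This model shows that Theorem~\ref{t:zhuk} is sharp. It uses the classical device of widely separated poles, cf.\ \cite{glover,zhou}. For a small $t>0$ put $\alpha_i=1-t^i$, $i=1,\dots,n$, and
\[
C_k=\operatorname{diag}(\alpha_i^{-1}),\quad H_k=(1\ \dots\ 1),\quad R_k=1,\quad S_k=\theta E,\quad
S=\Omega=\Bigl(\frac1{1-\alpha_i\alpha_j}\Bigr).
\]
Take $L_k=E$ and $\ell_i=(-1)^{n-i}$. For suitable $t,N,\theta$ the ratio $\sigma(\ell,\hat x)/\gamma(\ell)$ is arbitrarily close to $2n$.

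\appendix
\section{Proofs.}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $X=(x_0,\dots,x_k)$ put
\[
\mathbb A_kX=\bigl(S^{1/2}F_0x_0,\,R_0^{1/2}H_0x_0;\ \dots;\
S_{k-1}^{1/2}(F_kx_k-C_{k-1}x_{k-1}),\,R_k^{1/2}H_kx_k\bigr).
\]
We regard the target spaces as a chain $\mathcal H^0\subset\dots\subset\mathcal H^N$ and write $w^k$ for the orthogonal projection of $w$ onto $\mathcal H^k$. For a $\tau$-process put
\[
\eta=(0,R_0^{1/2}y_0;\dots;0,R_\tau^{1/2}y_\tau),\qquad \xi=\mathbb A_\tau X-\eta\in\mathcal H^\tau .
\]
Then \eqref{eq:G} means $\|\xi\|\le1$. We use two facts from \cite[Lemma~3, Corollary~4]{z1}; see also \cite{z2}.
\begin{itemize}
\item[(a)] $\hat x_k$ is the last component of a minimiser of $X\mapsto\|\mathbb A_kX-\eta^k\|$.
\item[(b)] $(0,\dots,0,\lambda)\in\ran\mathbb A_k'$ if and only if $\lambda\in\ran Q_k$.
\end{itemize}

Let $\mathcal N_k=\ker\mathbb A_k'\subset\mathcal H^k$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal N_k$. These subspaces increase with $k$. The vector $\Pi_k\xi=-\Pi_k\eta$ is known at the moment $k$. Put
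\[
Z_k\lambda=(\mathbb A_k')^+(0,\dots,0,Q_k^+Q_k\lambda),\qquad\mathcal Z_k=\ran Z_k .
\]
By (b) we have $\dim\mathcal Z_k=I_k$, and
\begin{equation}\label{eq:Z}
\mathcal Z_k\perp\mathcal N_k,\qquad (Z_k\lambda,\mathbb A_kX)=(\lambda,x_k)\quad\text{for }\lambda\in\ran Q_k .
\end{equation}
The least squares residual lies in $\mathcal N_k$, so (a) gives $(Z_k\lambda,\eta)=(\lambda,\hat x_k)$ for such $\lambda$. Therefore, if the columns of $\ell$ lie in $\mathscr L$,
\begin{equation}\label{eq:V}
\ell'L_k(x_k-\hat x_k)=V_k(\ell)\xi,\qquad V_k(\ell):=\ell'L_kZ_k'.
\end{equation}
Write $V(\ell)=(V_k(\ell))_{k\le N}$.

We claim that
\begin{equation}\label{eq:markov}
w^k\in\mathcal Z_k\quad\text{if }w\in\mathcal N_N\ominus\mathcal N_k,\ \text{or if }w\in\mathcal Z_j\text{ with }j\ge k .
\end{equation}
Indeed, $x_0,\dots,x_{k-1}$ occur only in the equations that belong to $\mathcal H^k$. So in both cases $\mathbb A_k'w^k=(0,\dots,0,\lambda)$ for some $\lambda$, and $\lambda\in\ran Q_k$ by (b). Since also $w^k\perp\mathcal N_k$, we get $w^k=Z_k\lambda$.

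The first lemma is the usual expression for the optimal $H_\infty$ level, adapted to \eqref{eq:sys}.

\begin{lem}\label{l:gamma}
Put $\rho_\tau(\ell)^2=\sup\{\sum_{k\le\tau}\|\ell'L_kx_k\|^2:\|\mathbb A_\tau X\|\le1\}$. Then $\gamma(\ell)=\max_{\tau\le N}\rho_\tau(\ell)$. This number is finite exactly when the columns of $\ell$ lie in $\mathscr L$, and in that case
\begin{equation}\label{eq:rho}
\rho_\tau(\ell)=\|(V_k(\ell)(E-\Pi_\tau))_{k\le\tau}\| .
\end{equation}
\end{lem}

The second lemma is the main step. Consider operators from a Euclidean space $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_N$ to $\mathbb R^{N+1}$, with outputs numbered $k=0,\dots,N$. Such an operator is \emph{causal} if output $k$ depends only on the inputs $j\le k$. If $T(\ell)$ is defined for vectors $\ell$, then for a matrix with columns $\ell_i$ we put $T(\ell)=(T(\ell_i))_i$. Let $c(a)=21+5\ln a$.

\begin{lem}\label{l:lift}
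Let $T(\ell)$ depend linearly on $\ell\in\mathscr L$, and let its output $k$ depend only on the inputs $j>k$. Let $\Gamma_\tau(\ell)$ be its block with outputs $k\le\tau$ and inputs $j>\tau$. Suppose that $a,b\ge1$ and that for every $\tau$
\[
\dim\sum_{\ell\in\mathscr L}\ran\Gamma_\tau(\ell)'\le a,\qquad
\dim\sum_{\ell\in\mathscr L}\ran\Gamma_\tau(\ell)\le b .
\]
Then there are causal operators $K(\ell)$, linear in $\ell$, such that
\[
\|T(\ell)-K(\ell)\|\le\sqrt{c(a)c(b)}\,\max_\tau\|\Gamma_\tau(\ell)\|
\]
for every matrix $\ell$ with columns in $\mathscr L$. If these columns form a basis of $\mathscr L$, then the block of $K(\ell)$ with outputs $k\ge\tau$ and inputs $j\le\tau$ has rank at most $(2a+bd_0)\Lambda$.
\end{lem}

Take $\mathcal V_j=\mathcal N_j\ominus\mathcal N_{j-1}$, and let $T(\ell)$ be the restriction of $V(\ell)$ to $\mathcal V$. By \eqref{eq:Z}, $V_k(\ell)$ vanishes on $\mathcal N_k$, so $T(\ell)$ has the required triangular form. For $w\in\mathcal N_N\ominus\mathcal N_\tau$ the vector $\Gamma_\tau(\ell)w$ depends only on $w^\tau$, which lies in $\mathcal Z_\tau$ by \eqref{eq:markov}. Thus all the $\Gamma_\tau(\ell)$ vanish on one subspace of codimension at most $I$. We may therefore take $a=I$ and, using a basis of $\mathscr L$, $b=Id_0$. By Lemma~\ref{l:gamma}, $\|\Gamma_\tau(\ell)\|\le\gamma(\ell)$.

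Put $\nu_j=(\Pi_j-\Pi_{j-1})\xi$ and $\nu=\nu_1+\dots+\nu_N$. Since $K$ is linear in $\ell$, there is a unique $v_k\in\mathscr L$ with
\[
(\ell,v_k)=(K(\ell)\nu)_k\quad\text{for all }\ell\in\mathscr L .
\]
It depends only on $\nu_1,\dots,\nu_k$, so $\tilde z_k=L_k\hat x_k+v_k$ is a linear online observer. By \eqref{eq:V}, its errors on a $\tau$-process are the components $k\le\tau$ of
\[
V(\ell)\xi-K(\ell)\nu=V(\ell)(E-\Pi_N)\xi+(T(\ell)-K(\ell))\nu .
\]
The vectors $(E-\Pi_N)\xi$ and $\nu$ are orthogonal parts of $\xi$. Hence the two lemmas give
\[
\sigma(\ell,\tilde z)^2\le\bigl(1+c(I)c(Id_0)\bigr)\gamma(\ell)^2,
\]
which implies the stated bound.

It remains to write $v_k$ recursively. Let $\omega_\tau$ be the class of $(\nu_1,\dots,\nu_\tau)$ modulo the kernel of the block in the last assertion of Lemma~\ref{l:lift}. It ranges over a space of dimension at most $3Id_0^2\Lambda$. The vector $v_\tau$ is a linear function of $\omega_\tau$, and $\omega_{\tau+1}$ is a linear function of $(\omega_\tau,\nu_{\tau+1})$. Finally, for $w\in\mathcal V_j$ we have $w^{j-1}=Z_{j-1}\lambda$ with $\lambda\in\ran Q_{j-1}$, by \eqref{eq:markov}. So
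\[
(w,\xi)=-(w,\eta)=-(\lambda,\hat x_{j-1})-(w-w^{j-1},\eta).
\]
Thus $\nu_j$ is a linear function of $(\hat x_{j-1},y_j)$.
\end{proof}

Both lemmas use the finite form of Arveson's formula \cite{arv}. We recall its proof by Parrott's theorem, because we also need a rank bound.

\begin{lem}\label{l:arv}
Let $A_1,A_2,\dots$ be finitely many operators defined on a Euclidean space, and let $P_1\ge P_2\ge\dots$ be orthogonal projections in it. Suppose that $\|(A_jP_k)_{j\le k}\|<\beta$ for all $k$. Then there are operators $D_k$ with $D_kP_k=0$ and $\|(A_k-D_k)_k\|\le\beta$. Moreover,
\begin{equation}\label{eq:rank}
\rank\bigl((A_j-D_j)(E-P_k)\bigr)_{j\ge k}\le\rank(A_jP_k)_{j<k}.
\end{equation}
\end{lem}

\begin{proof}
We use the following form of Parrott's theorem \cite{par,dkw}. If $\|\Gamma\|<\beta$, and the first row and the second column of
$\left(\begin{smallmatrix}U&\Gamma\\ \Xi&B\end{smallmatrix}\right)$
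have norm at most $\beta$, then so does the whole matrix for $\Xi=-B(\beta^2E-\Gamma'\Gamma)^{-1}\Gamma'U$.

Suppose that $\tilde A_j=A_j-D_j$ have been chosen for $j<k$, with $D_jP_j=0$ and $\|(\tilde A_j)_{j<k}\|\le\beta$. Put
\[
U=(\tilde A_j(E-P_k))_{j<k},\qquad\Gamma=(\tilde A_jP_k)_{j<k}=(A_jP_k)_{j<k},\qquad B=A_kP_k .
\]
Then $\tilde A_k=B+\Xi$ continues the induction.

For $w\in\ker P_k$ put $\psi_k=P_k\sum_{j<k}\tilde A_j'\tilde A_jw=\Gamma'Uw$. If $\psi_k=0$, then $\tilde A_kw=\Xi w=0$ and $\psi_{k+1}=P_{k+1}\psi_k=0$. By induction $\tilde A_jw=0$ for all $j\ge k$. The map $w\mapsto\psi_k$ has rank at most $\rank\Gamma$, which proves \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gamma}]
If $\|\mathbb A_\tau X\|\le1$, then both $X$ and $-X$ give $\tau$-processes with $y_0=\dots=y_\tau=0$. An observer returns the same estimates for both, so $\gamma(\ell)\ge\rho_\tau(\ell)$.

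Suppose that a column of $L_k'\ell$ is outside $\ran Q_k$. By (b) there is $X\in\ker\mathbb A_k$ with $\ell'L_kx_k\ne0$, and so $\rho_k(\ell)=\infty$.

Now let the columns of $\ell$ lie in $\mathscr L$. A vector $w$ is orthogonal to $\mathcal N_\tau$ exactly when $w^\tau=\mathbb A_\tau X$ for some $X$. In that case $V_k(\ell)w=\ell'L_kx_k$ for $k\le\tau$, by \eqref{eq:Z}. This proves \eqref{eq:rho}. For $\beta>\max_\tau\rho_\tau(\ell)$ apply Lemma~\ref{l:arv} with $A_k=V_k(\ell)$ and $P_k=E-\Pi_k$. The observer $\tilde z_k=L_k\hat x_k+(\ell')^+D_k\Pi_k\xi$ is online. Its error $\ell'(z_k-\tilde z_k)$ is the orthogonal projection of $(V_k(\ell)-D_k)\xi$ onto $\ran\ell'$. Hence $\gamma(\ell)\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lift}]
Place output $k$ at the point $2k$ and input $j$ at the point $2j-1$ of the integer interval $[0,2N]$. Then $T(\ell)$ sends each input to outputs on its left, and a causal operator sends each input to outputs on its right. For a set $\Delta$ of points, $\chi_\Delta$ denotes the corresponding coordinate projection, in the input space or in the output space.

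\emph{The tree.} We build a binary tree of intervals with root $[0,2N]$. Each node $J=[s_J,t_J]$ receives a pivot $e\in J$. Its children are those of $[s_J,e-1]$ and $[e+1,t_J]$ that are non-empty. Put
\[
T_J(\ell)=\chi_{[s_J,e]}\,T(\ell)\,\chi_{[e,t_J]} .
\]
This is a block of $\Gamma_{\lfloor e/2\rfloor}(\ell)$. Any output point and any input point to its right occur together in exactly one $T_J$, that of the smallest node containing both. Hence $T(\ell)=\sum_JT_J(\ell)$.

Let $Y_J$ and $O_J$ be the orthogonal projections onto $\sum_\ell\ran T_J(\ell)'$ and $\sum_\ell\ran T_J(\ell)$. They do not depend on $\ell$, their ranks are at most $a$ and $b$, and $T_J=O_JT_JY_J$. Define a measure on the points by
\[
\mu_J(\Delta)=a^{-1}\tr(Y_J\chi_\Delta)+b^{-1}\tr(O_J\chi_\Delta).
\]
The first term vanishes on the left child of $J$ and the second on the right child. So each child has $\mu_J$-measure at most $1$.

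We choose the pivots from the root downwards, together with measures $\Phi_J$. For the root, $\Phi_J$ is the uniform measure of total mass $3/2$. The pivot of $J$ is a median of $\Phi_J$ on $J$, so that each child $J_1$ has $\Phi_J(J_1)\le\frac12\Phi_J(J)$. The pivot determines $\mu_J$, and for the children we set
\[
\Phi_{J_1}=\tfrac32(\Phi_J+\mu_J).
\]
Since $\frac32(3+1)=6$, induction gives
\begin{equation}\label{eq:pot}
\Phi_J(J)\le6\quad\text{for every node }J .
\end{equation}

\emph{The branches.} The nodes that contain a given point form a chain $J_1\supset J_2\supset\dots$ starting at the root. The uniform part of $\Phi_{J_i}$ gives each point the mass $(3/2)^i/(2N+1)$. So by \eqref{eq:pot} the chain has at most $\Lambda$ nodes. For $j>i$ we also have $\Phi_{J_j}\ge(3/2)^{j-i}\mu_{J_i}$. Therefore
\[
\|Y_{J_i}Y_{J_j}\|^2\le\tr(Y_{J_i}\chi_{J_j})\le6a\,(2/3)^{j-i}.
\]
The norm of $\sum_iY_{J_i}$ equals the norm of the block Gram matrix $(Y_{J_i}Y_{J_j})$. It is at most the largest row sum of the norms of these blocks. Thus
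\begin{equation}\label{eq:chain}
\begin{split}
\Bigl\|\sum_iY_{J_i}\Bigr\|&\le1+2\sum_{j\ge1}\min\bigl\{1,\sqrt{6a}\,(2/3)^{j/2}\bigr\}\\
&\le1+2\log_{3/2}(6a)+\frac2{1-\sqrt{2/3}}<c(a).
\end{split}
\end{equation}
In the same way $\|\sum_iO_{J_i}\|<c(b)$.

\emph{Two corrections.} Order all the nodes by increasing left endpoints, and put $P_J=\chi_{[s_J,2N]}$. If $\bar J$ is not later than $J$ and $Y_{\bar J}P_J\ne0$, then $\bar J$ contains the point $s_J$. So \eqref{eq:chain} allows us to apply Lemma~\ref{l:arv} to the operators $Y_J$ with $\beta^2=c(a)$. We obtain operators $D_J$ such that
\[
D_J=D_J\chi_{[0,s_J)},\qquad\sum_J\|(Y_J-D_J)\nu\|^2\le c(a)\|\nu\|^2 .
\]
Next order the nodes by decreasing right endpoints and use the projections $\chi_{[0,t_J]}$. The same argument, applied to $O_J$, gives operators $G_J$ such that
\[
G_J=G_J\chi_{(t_J,2N]},\qquad\sum_J\|(O_J-G_J)u\|^2\le c(b)\|u\|^2 .
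\]
For $\ell\in\mathscr L$ define $K(\ell)$ by
\begin{equation}\label{eq:K}
T(\ell)-K(\ell)=\sum_J(O_J-G_J)'\,T_J(\ell)\,(Y_J-D_J).
\end{equation}
It is linear in $\ell$, and
\[
K(\ell)=\sum_J\bigl(T_J(\ell)D_J+G_J'T_J(\ell)-G_J'T_J(\ell)D_J\bigr).
\]
The first term sends inputs on the left of $J$ to outputs in $J$. The second sends inputs in $J$ to outputs on the right of $J$. The third sends inputs on the left of $J$ to outputs on its right. Hence $K(\ell)$ is causal.

Let $\ell$ have the columns $\ell_i$, and let $\|\nu\|^2=\sum_i\|u_i\|^2=1$. By \eqref{eq:K} and Cauchy's inequality,
\[
\begin{split}
\sum_i\bigl((T(\ell_i)-K(\ell_i))\nu,u_i\bigr)
&\le\sum_J\|T_J(\ell)\|\,\|(Y_J-D_J)\nu\|\Bigl(\sum_i\|(O_J-G_J)u_i\|^2\Bigr)^{1/2}\\
&\le\sqrt{c(a)c(b)}\,\max_\tau\|\Gamma_\tau(\ell)\| .
\end{split}
\]

\emph{The rank.} Let the $\ell_i$ form a basis of $\mathscr L$. Restrict the operators \eqref{eq:K}, stacked over $i$, to the inputs at points $<2\tau$ and the outputs at points $\ge2\tau$. There $T(\ell)$ vanishes. We split the sum into three parts.
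\begin{itemize}
\item The part with $s_J\ge2\tau$ factors through $((Y_J-D_J)\chi_{[0,2\tau)})_{s_J\ge2\tau}$. By \eqref{eq:rank} this operator has rank at most $a\Lambda$.
\item The part with $s_J<2\tau\le t_J$ has at most $\Lambda$ terms, each of rank at most $a$.
\item The part with $t_J<2\tau$ factors, for each $\ell_i$, through the transpose of $((O_J-G_J)\chi_{[2\tau,2N]})_{t_J<2\tau}$. By \eqref{eq:rank} this operator has rank at most $b\Lambda$.
\end{itemize}
The total rank is at most $(2a+bd_0)\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Consider Example~1. Given signs $\delta_k,\varepsilon_{ij}\in\{-1,1\}$, let the entry of $\ell$ in slot $k$, register $i$ and cell $s\ge1$ be
\[
\delta_k\,\varepsilon_{i,\lfloor k/M^i\rfloor+s}\,M^{-i/2}s^{-1}.
\]
The entries with $s=0$ are zero.

We first bound $\gamma(\ell)$. The ellipsoids $\{\|\mathbb A_\tau X\|\le1\}$ are compact and decrease as $\theta$ grows. So $\rho_\tau(\ell)$ tends to the corresponding supremum over their intersection. On the intersection \eqref{eq:reg} holds, $\sum\zeta_{ij}^2\le1$, and $\zeta_{ij}=0$ for $j\le\tau/M^i$. The signs do not affect norms, so the limit is at most the norm of the block row $B=(B_0\ \dots\ B_{h-1})$. Here $B_i$ has rows $k\le\tau$ and columns $j>\tau/M^i$. Its entry is $M^{-i/2}/s$ if $s=j-\lfloor k/M^i\rfloor\le M$, and zero otherwise.

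The matrix $B_i$ is dominated entrywise by Hilbert's matrix with each row repeated at most $M^i$ times and multiplied by $M^{-i/2}$. Hence $\|B_i\|\le\pi$. Moreover, $B_i$ has at most $M^{i+1}$ non-zero rows, and each row has norm at most $\pi M^{-i/2}/\sqrt6$. Therefore
\[
\|B_i'B_j\|\le\frac{\pi^2}{\sqrt6}\,M^{(i+1-j)/2}\qquad(j>i).
\]
Since $M\ge4$, taking row sums gives $\|B\|^2\le\pi^2(1+4/\sqrt6)<3\pi^2$. There are finitely many choices of signs. By Lemma~\ref{l:gamma} we can fix $\theta$ so that $\gamma(\ell)\le\sqrt3\,\pi$ for all of them.

Now take any online observer, and choose all the signs independently and uniformly at random. Consider the $N$-process \eqref{eq:reg} with $g_k=0$ and
\[
\zeta_{ij}=\varepsilon_{ij}\,(2hM^{h-i})^{-1/2}.
\]
It satisfies \eqref{eq:G}, because register $i$ has at most $2M^{h-i}$ entries $\zeta_{ij}$. For every $k$,
\[
\delta_k(\ell,z_k)=\Bigl(\frac h{2M^h}\Bigr)^{1/2}\sum_{s=1}^M\frac1s\ge\Bigl(\frac h{2M^h}\Bigr)^{1/2}\ln(M+1).
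\]
The estimate $\tilde z_k$ depends only on the signs $\varepsilon_{ij}$ with $j\le k/M^i$. Every non-zero entry of $\delta_k\ell$ has mean zero conditionally on these signs. Indeed, in a slot $k_1\ne k$ it contains the factor $\delta_k\delta_{k_1}$, and in slot $k$ it contains a sign $\varepsilon_{ij}$ with $j>k/M^i$. Thus $\delta_k(\ell,\tilde z_k)$ has mean zero. For some choice of signs it follows that
\[
\sigma(\ell,\tilde z)\ge M^{-h/2}\sum_{k=0}^N\delta_k(\ell,z_k-\tilde z_k)\ge\sqrt{h/2}\,\ln(M+1).
\]
It remains to note that $\sqrt6\,\pi<8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:state}]
If $L_k=E$, then $\mathscr L\subset\ran Q_0$ and so $d_0\le I$. Theorem~\ref{t:main} and the inequality of the means give the upper bound.

For the lower bound take Example~1 with $h=1$ and $M=\lfloor\sqrt I\rfloor-1$. Adjoin $z_k$ to the state, and let $z_k-L_kx_k$ be a new disturbance of weight $\theta$. The new matrices $F_k$ are invertible, and the new state has dimension $(M+1)^2\le I$. For the directions $(0,\ell)$, the limits of $\rho_\tau$ and the test processes are the same as in the proof of Theorem~\ref{t:low}. So the same bound holds.
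\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:out}]
For $I\ge64$ we have $22\le5.3\ln I$. Hence Theorem~\ref{t:main} gives $\varkappa^*(I,d)^2\le10.3\cdot15.3\,\ln I\ln d$.

For the lower bound put $M=\lfloor I^{1/3}\rfloor\ge4$ and $h=\lfloor\ln d/(3\ln M)\rfloor$. Then $1\le h\le\sqrt I/6$. So $h(M+1)\le I$ and $h(M+1)M^h\le M^{3h}\le d$. Also $h\ge\ln d/(6\ln M)$ and $\ln(M+1)\ge\frac13\ln I$. Theorem~\ref{t:low} now gives $\varkappa^*(I,d)\ge\frac18(\ln I\ln d/18)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:zhuk}]
Fix $\ell$ with $\gamma(\ell)<\infty$ and write $V_k=V_k(\ell)$, $V=V(\ell)$. Let $P_k$ be the orthogonal projection onto $\mathcal Z_k\oplus(\mathcal H^k)^\perp$, and put $P_{N+1}=0$. These projections decrease by \eqref{eq:markov}, and $V_k=V_kP_k$. The operator $\Theta_\tau=(V_kP_\tau)_{k\le\tau}$ vanishes on $\mathcal Z_\tau^\perp$, so its rank is at most $I$. By \eqref{eq:Z} and Lemma~\ref{l:gamma} its norm is at most $\gamma(\ell)$. In view of \eqref{eq:V}, it suffices to prove
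\begin{equation}\label{eq:nuc}
\|V\|\le2\max_\tau\|\Theta_\tau\|_1,
\end{equation}
where $\|\cdot\|_1$ is the sum of the singular values.\footnote{In rank one this is the weighted Hardy inequality \cite{muck}, and for time-invariant systems it is the bound of \cite{glover}. Related inequalities with matrix weights are studied in \cite{hardy}.}

Take unit vectors $u=(u_k)$ and $w\in\ran P_0$, and put $w_j=(P_j-P_{j+1})w$. Omit the indices for which $u_k=0$ or $w_j=0$, and set
\[
t_{kj}=\frac{(V_kw_j,u_k)}{\|u_k\|\,\|w_j\|}.
\]
Then $t_{kj}=0$ for $k>j$. Divide $[0,1]$ into consecutive intervals $\Delta_k$ of lengths $\|u_k\|^2$, and also into consecutive intervals $\tilde\Delta_j$ of lengths $\|w_j\|^2$. For $0\le s\le2$ put
\[
\phi_{kj}(s)=\frac{|\Delta_k\cap(s-\tilde\Delta_j)|}{\|u_k\|\,\|w_j\|}.
\]
The integral of $\phi_{kj}$ over $[0,2]$ is $\|u_k\|\|w_j\|$. Hence
\[
(Vw,u)=\int_0^2\sum_{k\le j}t_{kj}\phi_{kj}(s)\,ds .
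\]

Fix $s$. The matrix $(\phi_{kj}(s))$ consists of the inner products of two orthonormal systems in $L^2(\mathbb R)$, so its norm is at most $1$. The intervals $\Delta_k$ run from left to right, and the intervals $s-\tilde\Delta_j$ run from right to left. So, among the pairs with $\phi_{kj}(s)\ne0$, a pair with a smaller $k$ never has a smaller $j$. Let $\tau$ be the largest $k$ among those of them that have $k\le j$; if there are none, the integrand is zero. All these pairs satisfy $k\le\tau\le j$. The matrix $(t_{kj})_{k\le\tau\le j}$ is a compression of $\Theta_\tau$. Thus the integrand is at most $\|\Theta_\tau\|_1$, and \eqref{eq:nuc} follows.

For sharpness consider Example~2, and write $A=\operatorname{diag}(\alpha_i)$, $H=H_k$. Then $\Omega=\sum_{j\ge0}A^jH'HA^j$ is positive definite and $\Omega=A\Omega A+H'H$. For fixed $t$ and $N$, as $\theta\to\infty$, the recursion \eqref{eq:Q} tends to
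\[
Q_k=\Omega,\qquad r_{k+1}=Ar_k+H'y_{k+1}.
\]
The ellipsoids $\{\|\mathbb A_\tau X\|\le1\}$ decrease to the set where $x_k=A^{\tau-k}x_\tau$ and $(\Omega x_\tau,x_\tau)\le1$. So it suffices to argue in this limit.

On the limit set we have
\[
\sum_{k\le\tau}(\ell,x_k)^2\le\sum_{i,j}\ell_i\ell_j\Omega_{ij}x_{\tau,i}x_{\tau,j}.
\]
As $t\to0$, the matrix $\Omega$ normalised to have a unit diagonal tends to $E$. Hence $\gamma(\ell)\le1+o(1)$, uniformly in $N$.

Now take $x_k=0$ and $g_k=(N+1)^{-1/2}$. Then $\sqrt{N+1}\,\hat x_k=\Omega^{-1}\sum_{j\le k}A^jH'$. As $k$ grows this tends to the solution $w$ of
\[
\sum_jt^i\Omega_{ij}w_j=1,\qquad i=1,\dots,n .
\]
Therefore $\liminf_{N\to\infty}\sigma(\ell,\hat x)\ge|(\ell,w)|$. As $t\to0$ these equations tend to the non-singular system $\frac12w_i+\sum_{j>i}w_j=1$, whose solution is $w_i=2(-1)^{n-i}$. Thus $(\ell,w)\to2n$. We choose $t$ small, then $N$ large, and then $\theta$ large. This completes the proof.
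\end{proof}

\end{document}
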